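# The degree exponent in spectral clustering under the mixed membership stochastic block model: one quarter works and every other choice can fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Qing and Wang (2021) estimate mixed memberships from the regularized Laplacian $D_\tau^{-1/2}AD_\tau^{-1/2}$ and ask whether the family $D_\tau^{-\alpha}A^\beta D_\tau^{-\alpha}$ has a best member. We answer this question in a worst-case sense. We assume a fixed number of communities, each with a positive fraction of pure nodes, and allow their densities to differ widely.

Let $s$ be the smallest singular value of the degree-scaled connectivity matrix. When $s$ exceeds a constant multiple of $\sqrt{\log n}$, the choice $(\alpha,\beta)=(1/4,1)$ gives node-wise error $O(\sqrt{\log n}/s)$. For every other real $\alpha$ and positive integer $\beta$, we construct a disconnected network on which $s$ is a positive power of $n$, yet the usual reconstruction from the leading eigenvectors has node-wise error at least $1/4$ for every $\tau$.

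For $\beta=1$ and $\alpha\ge0$ we also find the worst-case order of signal needed to recover the leading eigenspace, with a lower bound that holds on connected networks. For the optimally regularized Laplacian this order is $\Lambda^{1/4}$, where $\Lambda$ is the ratio of the largest to the smallest community degree. It can be as large as $n^{1/6}$.

## 1 Introduction

In many networks a node belongs to several communities at once. The mixed membership stochastic block (MMSB) model of Airoldi et al. (2008) gives each node a probability vector over the communities. Spectral methods estimate these vectors by locating a simplex among the rows of the leading eigenvectors. Mao et al. (2021) and Jin et al. (2024) proved node-wise guarantees for methods based on the adjacency matrix, and Jin and Ke (2017) proved a minimax lower bound for the average error.

The adjacency matrix is often normalized by the regularized degrees before its eigenvectors are computed (Qin and Rohe, 2013). Qing and Wang (2021) built two mixed membership estimators, SRSC and CRSC, on $D_\tau^{-1/2}AD_\tau^{-1/2}$ and studied the choice of $\tau$. They closed by asking whether some exponents and regularizer in $D_\tau^{-\alpha}A^\beta D_\tau^{-\alpha}$ outperform all others.

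Earlier comparisons point either to $\alpha=1/2$ or to the absence of a preferred exponent. Ke and Wang (2022) showed that $\alpha=1/2$ is rate optimal, up to logarithms, when the nodes have severely heterogeneous degrees and the communities have comparable total degrees. Ali and Couillet (2018) found that the best $\alpha$ for detection depends on the degree distribution. Park and Hao (2026) compared limiting distributions under a fixed latent distribution and found no uniformly preferred $\alpha$. In these settings the communities have comparable densities. Jalali et al. (2015) studied exact recovery when the densities differ, and Nadler and Galun (2006) showed that Laplacian eigenvectors can miss clusters in multiscale point clouds.

In this paper the community densities may differ by unbounded factors. This singles out one member of the family, and it is not the Laplacian. Throughout, $K$ is fixed and every community has a positive fraction of pure nodes. Our contributions are as follows.

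- An algorithm based on $D_\tau^{-1/4}AD_\tau^{-1/4}$ has node-wise error $O(\sqrt{\log n}/s)$ whenever $s\ge C_0\sqrt{\log n}$, with $s$ defined in (2). This improves the rate stated by Qing and Wang by a factor that can reach $\sqrt\Lambda$. The rate is minimax optimal when a contrast between communities attains $s$ up to a constant, as it does in all our examples.
- Every other pair $(\alpha,\beta)$ with $\alpha$ real and $\beta$ a positive integer fails on an explicit disconnected network with nine communities and polynomially large $s$. It fails even if an oracle chooses the regularizer and the corners.
- For $\beta=1$ and $\alpha\ge0$, with the best regularizer, recovering the leading eigenspace takes signal of order $\Lambda^{\chi(\alpha)}$ in the worst case, provided the degrees are large compared with $\log n$ and $\Lambda^{2\chi(\alpha)}$. The exponent $\chi$ is explicit and vanishes only at $1/4$. This lower bound also holds on connected networks.
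- There is a disconnected network on which our algorithm has error $n^{-1/6+o(1)}$ while SRSC and CRSC are inconsistent for every $\tau$.

We write $X'$ for the transpose, $\sigma_k(X)$ for the $k$-th largest singular value and $\mathrm{col}(X)$ for the column space. The spectral or Euclidean norm is $\|X\|$, the Frobenius norm is $\|X\|_F$, and $\|X\|_{2\to\infty}$ is the largest Euclidean norm of a row. Submatrices are written $X(I,J)$ and $X(I,:)$. Leading eigenvalues are those of largest magnitude. The positive constants $c,C$ may change between lines. They depend only on $K$, on the constant $c_0$ below, and on $\alpha,\beta$ where these appear. We assume that $n$ is sufficiently large. "With high probability" means with probability tending to one.

## 2 Mixed Membership Stochastic Block Model

Let the rows of $\Pi\in\mathbb R^{n\times K}$ be probability vectors, where $K\ge2$ is fixed. A node is *pure* if its row is a standard basis vector. Let $P\in[0,1]^{K\times K}$ be symmetric and put $\Omega=\Pi P\Pi'$. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A(i,j)$, $i<j$, are independent Bernoulli variables with means $\Omega(i,j)$. Let $D$ be the diagonal matrix of degrees and $D_\tau=D+\tau I$. We always assume the following, for a constant $c_0>0$.

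- (I1) $\mathrm{rank}(P)=K$.
- (I2) Each community has at least $c_0n$ pure nodes.

Define
$$d_k=n\max_lP(k,l),\qquad \theta_i=\sum_k\Pi(i,k)d_k,\qquad \Lambda=d_{\max}/d_{\min},$$
and set $\Delta=\mathrm{diag}(d_1,\dots,d_K)$ and $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$. Since $P(k,l)\le d_k/n$ and each column of $\Pi$ sums to at least $c_0n$,
$$\Omega(i,j)\le\frac{\min(\theta_i,\theta_j)}n,\qquad c_0\theta_i\le\sum_j\Omega(i,j)\le\theta_i. \tag{1}$$
Thus $\theta_i$ is the order of the expected degree of node $i$. We measure the signal by
$$s=\min_{\|v\|=1}\|\Delta^{-1/2}nPv\|,\qquad s_0=\min_{\|v\|=1,\ v'\mathbf 1=0}\|\Delta^{-1/2}nPv\|. \tag{2}$$
The second minimum is over contrasts between communities. Write $P=\rho\tilde P$, where the largest entry of $\tilde P$ is one. Then
$$\sigma_K(\tilde P)\sqrt{\rho n}\le s\le s_0,\qquad s^2\le Kd_{\min}. \tag{3}$$
The first inequality uses $d_{\max}=\rho n$. The last follows from $s\le\|nP\Delta^{-1/2}e_k\|\le\sqrt{Kd_k}$.

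The node-wise error of an estimator is
$$\mathcal L(\hat\Pi,\Pi)=\min_{\mathcal P}\|\hat\Pi-\Pi\mathcal P\|_{2\to\infty},$$
where $\mathcal P$ ranges over permutation matrices. Its mixed-Hamming error is $\min_{\mathcal P}n^{-1}\sum_i\|(\hat\Pi-\Pi\mathcal P)(i,:)\|_1$.

## 3 Methodologies

### 3.1 The family of estimators

For $\alpha\in\mathbb R$, a positive integer $\beta$ and $\tau\ge0$, let $\hat V\in\mathbb R^{n\times K}$ contain orthonormal leading eigenvectors of
$$H=D_\tau^{-\alpha}A^\beta D_\tau^{-\alpha}.$$
We choose each eigenvector to be supported on one connected component of the network. This affects $\mathrm{col}(\hat V)$ only if $\sigma_K(H)=\sigma_{K+1}(H)$. For a row vector $x$, put $\psi(x)=\max(x,0)/\|\max(x,0)\|_1$, with $\psi(x)=\mathbf 1'/K$ if $x$ has no positive entry.

**Definition 3.1.** An *estimator of type* $(\alpha,\beta)$ has rows $\hat\Pi(i,:)=\psi(\hat V(i,:)B)$. The regularizer $\tau\ge0$ and the matrix $B\in\mathbb R^{K\times K}$ are arbitrary. They may depend on $A$ and on the true parameters.

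SRSC and CRSC are both of type $(1/2,1)$, and they differ only in how corner hunting determines $B$. Multiplying the rows of $\hat V$ by positive numbers does not change the estimator for a given $B$.

### 3.2 The ideal case

Put
$$E=A-\Omega,\quad F=E\Theta^{-1/2},\quad U=\frac{\Pi}{\sqrt n},\quad S=nP\Delta^{-1/2},\quad Q=\frac{\Theta^{-1/2}\Pi\Delta^{1/2}}{\sqrt n}.$$
Then
$$A\Theta^{-1/2}=USQ'+F. \tag{4}$$
By (1), every entry of $F$ has variance at most $1/n$, whatever the community densities are. Also $\sigma_K(S)=s$. The matrix $A\Theta^{-1/2}$ is similar to $\Theta^{-1/4}A\Theta^{-1/4}$, which explains the exponent $1/4$.

Equalizing the noise of count data by square-root scaling is an established idea (Landa et al., 2022; Ke and Wang, 2024). The next lemma shows that the eigenvalues retain the signal $s$, although the similarity transformation can be badly conditioned.

**Lemma 3.2.** We have $\|U\|\le1$ and $\|Q\|\le1$. If $R$ is diagonal with entries in $[1/\kappa,\kappa]$, then $\sigma_K(Q'RU)\ge c_0^K\kappa^{1-2K}$. In particular, $\sigma_K(\Theta^{-1/4}\Omega\Theta^{-1/4})\ge cs$.

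### 3.3 The algorithm

**Algorithm 1: Quarter-power Spectral Clustering (QSC).** *Input:* $A$, $K$ and $\tau\ge0$, with default $\tau=0$. *Output:* $\hat\Pi$.

1. **Spectral step.** Compute the $K$ leading eigenvectors $\hat V$ of $D_\tau^{-1/4}AD_\tau^{-1/4}$. Let the columns of $\hat O$ be an orthonormal basis of $\mathrm{col}(D_\tau^{1/4}\hat V)$.
2. **Corner hunting step.** Apply successive projection (SP) to a copy of $\hat O$: select the row of largest norm, project all rows onto its orthogonal complement, and repeat until $K$ rows are selected. Call their indices $\hat{\mathcal I}$.
3. **Membership reconstruction step.** Set $\hat\Pi(i,:)=\psi\big(\hat O(i,:)\hat O(\hat{\mathcal I},:)^{-1}\big)$.

QSC is of type $(1/4,1)$. It differs from SRSC in the exponent and in the orthonormalization before SP, which is a form of the prewhitening studied by Gillis and Ma (2015).

## 4 Main Results

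All proofs are in the supplementary material. We begin with the size of the noise.

**Lemma 4.1.** If $d_{\min}\ge C\log n$, then with probability at least $1-n^{-4}$,
$$\frac{c_0\theta_i}2\le D(i,i)\le2\theta_i\ \text{ for all } i,\qquad \|\Theta^{-1/4}E\Theta^{-1/4}\|\le\|F\|\le C.$$

### 4.1 Performance guarantee for QSC

**Lemma 4.2** (Row-wise error). There is a constant $C_0=C_0(K,c_0)$ with the following property. Let $(\alpha,\beta)=(1/4,1)$, let $s\ge C_0\sqrt{\log n}$, and let $\tau\in[0,d_{\min}]$ be nonrandom. With probability at least $1-n^{-3}$, there is $Y\in\mathbb R^{n\times K}$ such that
$$\mathrm{col}(Y)=\mathrm{col}(D_\tau^{1/4}\hat V),\qquad \|Y-\Pi\|_{2\to\infty}\le C\sqrt{\log n}/s.$$

**Theorem 4.3.** Under the conditions of Lemma 4.2, with probability at least $1-n^{-3}$, QSC satisfies
$$\mathcal L(\hat\Pi,\Pi)\le C\frac{\sqrt{\log n}}s.$$

The constants do not depend on $\Lambda$, on the condition number of $P$ or on the signs of its eigenvalues. By (3), the permitted range of $\tau$ contains $[0,\log n]$ when $C_0$ is large.

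**Remark 4.4** (Comparison to Theorem 5.9 in Qing and Wang, 2021). Under (I2), with $K$ fixed and $\tau\asymp\rho n$, that theorem states the rate $\sqrt{\log n}/(\sigma_K(\tilde P)\sqrt{\rho n})$. By (3), our rate is never larger. It is smaller by a factor of order $\sqrt\Lambda$ in Example 2 below with $q=0$. Their statement requires only one pure node per community.

A routine application of Fano's inequality supplies a benchmark.

**Lemma 4.5.** Let $c_0\le1/(2K)$ and let all entries of $P$ be at most $1/2$. For every estimator, even one that knows $P$, some $\Pi$ satisfying (I2) has
$$\mathbb P\Big(\mathcal L(\hat\Pi,\Pi)\ge c\min\{1,\sqrt{\log n}/s_0\}\Big)\ge\frac12.$$

Hence the rate in Theorem 4.3 is minimax optimal at each such $P$ with $s_0\asymp s$.

### 4.2 Failure of every other pair of exponents

For $1\le\gamma\le\sqrt a$, define
$$J(a)=\begin{pmatrix}a+\gamma\sqrt a&a-\gamma\sqrt a\\ a-\gamma\sqrt a&a+\gamma\sqrt a\end{pmatrix}.$$
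This block describes two communities with degrees of order $a$, separated by a signal of order $\gamma$ times their noise level.

**Example 1.** Let $n=11m$, $K=9$ and $(a_1,a_2,a_3)=(n^{1/4},n^{1/2},n^{3/4})$. Set
$$nP=\mathrm{diag}\big(J(a_1),\,J(a_2),\,J(a_3),\,J(a_2),\,a_3\big).$$
Each community has $m$ pure nodes. Another $m$ nodes have membership $(e_7+e_9)/2$, and the last $m$ have membership $(e_8+e_9)/2$.

**Theorem 4.6.** Fix a real $\alpha$ and a positive integer $\beta$ with $(\alpha,\beta)\ne(1/4,1)$. Fix $0<\epsilon<1/48$, and if $\alpha\ne\beta/4$ require also $\epsilon<|1-4\alpha/\beta|/8$. In Example 1 with $\log n\le\gamma\le n^\epsilon$, we have $s\asymp s_0\asymp\gamma$. With high probability, simultaneously for all $\tau\ge0$ and all $B$, the estimator of type $(\alpha,\beta)$ satisfies
$$\mathcal L(\hat\Pi,\Pi)\ge\frac14.$$

On the same network, QSC has error $O(\sqrt{\log n}/\gamma)$. Taking $\gamma=\exp(\sqrt{\log n})$ gives one sequence of networks on which each of the other fixed pairs fails.

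**Corollary 4.7.** Among real $\alpha$ and positive integers $\beta$, the pair $(1/4,1)$ is the only one with the following property: for every fixed $K$ and $c_0$, some estimator of that type is node-wise consistent along all model sequences satisfying (I1), (I2) and $s/\sqrt{\log n}\to\infty$.

### 4.3 The price of each exponent

We now take $\beta=1$ and $\alpha\ge0$. Let $V_*$ be an orthonormal basis of $\mathrm{col}(D_\tau^{-\alpha}\Pi)$ and put
$$\mathrm{err}(\tau)=\|\hat V\hat V'-V_*V_*'\|\in[0,1].$$
This error vanishes exactly when $D_\tau^\alpha\hat V$ has the ideal simplex form $\Pi G$ for an invertible $G$. Define
$$\chi(\alpha)=\begin{cases}\dfrac12-2\alpha,&0\le\alpha\le1/4,\\[2mm] \dfrac12-\dfrac1{8\alpha},&\alpha\ge1/4.\end{cases}$$

**Example 2.** Let $K=6$, with $n/6$ pure nodes in each community. Let $a_1/\log n\to\infty$, $a_1\le a_3\le n/6$ and $0\le q\le a_1$. Put $a_2=a_1$ if $\alpha\le1/4$, and $a_2=a_1(a_3/a_1)^{1-1/(4\alpha)}$ otherwise. Set
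$$nP=q\mathbf 1\mathbf 1'+\mathrm{diag}\big(J(a_1),J(a_2),J(a_3)\big).$$
For $q=a_1$ this network is connected with high probability.

**Theorem 4.8.** Fix $\alpha\ge0$ and let $\beta=1$.

(i) Consider any model with $d_{\min}\ge C\log n$. Take $\tau=0$ if $\alpha\le1/4$, and $\tau=d_{\min}\Lambda^{1-1/(4\alpha)}$ otherwise. With probability at least $1-n^{-4}$,
$$\mathrm{err}(\tau)\le C\Lambda^{\chi(\alpha)}/s.$$

(ii) In Example 2, $\Lambda\asymp a_3/a_1$ and $s\asymp s_0\asymp\gamma$. If $1\le\gamma=o\big(\min\{\sqrt{a_1},\Lambda^{\chi(\alpha)}\}\big)$, then
$$\inf_{\tau\ge0}\mathrm{err}(\tau)\to1\quad\text{in probability}.$$
If also $q=0$, then with high probability every estimator of type $(\alpha,1)$ has mixed-Hamming error at least $1/6$.

The restriction involving $\sqrt{a_1}$ reflects the general bound $s^2\le Kd_{\min}$. The theorem gives the price $\Lambda^{1/2}$ for the adjacency matrix. For the regularized Laplacian the price is $\Lambda^{1/4}$, attained at $\tau=\sqrt{d_{\min}d_{\max}}$, and no regularizer reduces it further.

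**Corollary 4.9.** Let $(\alpha,\beta)=(1/2,1)$.

(i) Take Example 2 with $a_1=n^{1/3}$, $a_3=n/6$, $\gamma=n^{1/6}/\log n$ and $q=0$. With high probability, SRSC and CRSC have mixed-Hamming error at least $1/6$ for every $\tau\ge0$, while QSC has node-wise error $O(n^{-1/6}\log^{3/2}n)$.

(ii) For eigenspace recovery, the exponent $1/6$ is sharp. In the example of (i), $\inf_\tau\mathrm{err}(\tau)\to1$ in probability. In every model with $s/n^{1/6}\to\infty$, $\mathrm{err}(\sqrt{d_{\min}d_{\max}})\to0$ in probability.

**Remark 4.10.** Qing and Wang require $P$ to be irreducible. Adding $n^{-3}$ to every entry of $P$ achieves this, preserves the orders of $s$ and $s_0$, and changes the law of $A$ by at most $1/n$ in total variation. Our examples therefore apply under their convention as well.

**Remark 4.11** (Comparison to Ke and Wang, 2022). Their optimality theorem for $\alpha=1/2$ assumes that each community carries a constant share of the total degree parameters. Our examples violate this assumption, so the results are compatible. Degree variation among the nodes of balanced communities and degree variation between communities call for different exponents.

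## 5 Discussion

Requiring consistency for all models with $s\gg\sqrt{\log n}$ determines both exponents in $D_\tau^{-\alpha}A^\beta D_\tau^{-\alpha}$. Communities at different density scales force $\alpha=\beta/4$, because otherwise the noise at one scale can hide the signal at another. Nodes that mix sparse and dense communities then force $\beta=1$.

The results have several limits. Condition (I2) is stronger than the existence of one pure node per community, and we do not track the dependence on $K$. We do not claim that QSC has the best constants, or that it is optimal when $s_0$ is much larger than $s$. Finally, failure of the membership estimates is proved on networks with several components. On connected networks we prove failure of the eigenspace only, and only for $\beta=1$ and $\alpha\ge0$.

---

# SUPPLEMENTARY MATERIAL

## A Basic properties of the signal and the noise

### A.1 Proof of Lemma 3.2

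The rows of $\Pi$ have norm at most one. So do the rows of $\sqrt nQ$, because $\sum_k\Pi(i,k)^2d_k\le\theta_i$. Hence $\|U\|_F,\|Q\|_F\le1$.

Write $Q'RU=\Delta^{1/2}G$ with $G=n^{-1}\Pi'\Theta^{-1/2}R\Pi$. The matrix $G$ is a sum of positive semidefinite terms, one for each node. Keeping only the pure nodes gives $G\succeq(c_0/\kappa)\Delta^{-1/2}$, so $\det(Q'RU)\ge(c_0/\kappa)^K$. Every singular value of $Q'RU$ is at most $\kappa$, and the bound on $\sigma_K(Q'RU)$ follows.

The symmetric matrix $\Theta^{-1/4}\Omega\Theta^{-1/4}$ is similar to $USQ'$. Its nonzero eigenvalues are therefore those of $SQ'U$. Each has magnitude at least $\sigma_K(SQ'U)\ge c_0^Ks$. ∎

### A.2 Proof of Lemma 4.1

By (1), $(c_0-1/n)\theta_i\le\mathbb ED(i,i)\le\theta_i$. The degree bounds follow from Chernoff's inequality and a union bound.

For $F$ we use Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). Let $Z$ be a symmetric $p\times p$ matrix with independent centered entries on and above the diagonal. If $|Z(i,j)|\le\sigma_*$ and $\max_i\sum_j\mathbb EZ(i,j)^2\le\sigma^2$, then for an absolute constant $C$,
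$$\mathbb P(\|Z\|\ge C\sigma+t)\le p\exp\{-t^2/(C\sigma_*^2)\}.$$
Apply this to the symmetric dilations of the strictly upper and strictly lower triangular parts of $F$, separately. By (1), we may take $\sigma=1$ and $\sigma_*=(\log n)^{-1/2}$. The diagonal of $F$ has norm at most one. A large constant $t$ gives $\|F\|\le C$ with the required probability.

Finally, $\Theta^{-1/4}E\Theta^{-1/4}$ is symmetric and similar to $F$. Its norm is the spectral radius of $F$, which is at most $\|F\|$. ∎

## B Proof of consistency for QSC

We represent the leading subspace by a fixed point, in the spirit of Stewart (1973). We then use the leave-one-out method (Abbe et al., 2020; see Ke and Wang, 2022, for its use with random degree weights).

Fix a constant $\kappa\ge1$. Call a pair $(F,R)$ of $n\times n$ matrices *admissible* if $\|F\|\le\kappa$ and $R$ is diagonal with entries in $[1/\kappa,\kappa]$. Constants in the next lemma may depend on $\kappa$.

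**Lemma B.1.** There is a constant $r\in(0,1]$ such that the following holds when $s\ge C$. Each admissible pair determines a unique $X=X(F,R)$ with $\|X-U\|\le r$ and
$$X=U+FRX(Q'RX)^{-1}S^{-1}. \tag{5}$$
It satisfies $\|(Q'RX)^{-1}\|\le C$. For two admissible pairs,
$$\|X-\tilde X\|\le\frac Cs\Big(\|(F-\tilde F)\tilde R\tilde X\|+\|(R-\tilde R)\tilde X\|\Big). \tag{6}$$

*Proof.* By Lemma 3.2, we can choose $r$ so that $\|(Q'RX)^{-1}\|\le C$ throughout the ball $\|X-U\|\le r$, for every admissible $R$. On matrices of the form $Z=RX$, the map $\Psi(Z)=Z(Q'Z)^{-1}$ is then bounded by $C$ and is $C$-Lipschitz.

Since $\|S^{-1}\|=1/s$, the map $X\mapsto U+F\Psi(RX)S^{-1}$ is a contraction of the ball into itself for large $s$. This gives (5). Subtracting two such equations gives
$$X-\tilde X=F\{\Psi(RX)-\Psi(\tilde R\tilde X)\}S^{-1}+(F-\tilde F)\tilde R\tilde X(Q'\tilde R\tilde X)^{-1}S^{-1}.$$
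Use $\|RX-\tilde R\tilde X\|\le\kappa\|X-\tilde X\|+\|(R-\tilde R)\tilde X\|$, and move the term $(C/s)\|X-\tilde X\|$ to the left side. ∎

### B.1 Proof of Lemma 4.2

By (3), Lemma 4.1 applies when $C_0$ is large. Let $\mathcal E$ be its event, and put $R=\Theta^{1/2}D_\tau^{-1/2}$.

Let $E^{(i)}$ be $E$ with row and column $i$ set to zero. Define $F^{(i)}$, $D^{(i)}$ and $R^{(i)}$ from $\Omega+E^{(i)}$ as $F$, $D$ and $R$ were defined from $A$. Then
$$D^{(i)}(j,j)=D(j,j)-E(i,j)\quad(j\ne i),\qquad D^{(i)}(i,i)=\sum_j\Omega(i,j),\qquad\|F^{(i)}\|\le\|F\|.$$
On $\mathcal E$, the pair $(F,R)$ and all the pairs $(F^{(i)},R^{(i)})$ are therefore admissible, with a common $\kappa=\kappa(K,c_0)$.

*Step 1: the fixed point gives the leading eigenspace.* On $\mathcal E$, let $X=X(F,R)$ and $T=SQ'RX$. By (4) and (5),
$$AD_\tau^{-1/2}X=UT+FRX=XT.$$
The matrix $X$ has rank $K$, since $Q'RX$ is invertible. Hence $D_\tau^{-1/4}X$ spans a $K$-dimensional invariant subspace of $H$. The corresponding eigenvalues have magnitude at least $\sigma_K(T)\ge cs$.

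Since $\Omega$ has rank $K$, Weyl's inequality and the similarity argument in Section A.2 give
$$\sigma_{K+1}(H)\le\|D_\tau^{-1/4}ED_\tau^{-1/4}\|\le\|FR\|\le\kappa^2<cs.$$
Thus $\mathrm{col}(X)=\mathrm{col}(D_\tau^{1/4}\hat V)$.

*Step 2: leaving out one node.* Put $X^{(i)}=X(F^{(i)},R^{(i)})$ and $Z^{(i)}=R^{(i)}X^{(i)}$. If the pair is undefined or not admissible, set both matrices to zero. They are independent of row $i$ of $A$. Write $\mu=\|X\|_{2\to\infty}$ and $\mu_i=\|X^{(i)}\|_{2\to\infty}$.

The variables $F(i,j)$, $j\ne i$, are independent and centered. They have variance at most $1/n$ and magnitude at most $(\log n)^{-1/2}$. Also $|F(i,i)|\le1$. Apply Bernstein's inequality conditionally on $E^{(i)}$ and take a union bound. With probability at least $1-n^{-4}$,
$$\|F(i,:)Z^{(i)}\|\le C\mu_i\sqrt{\log n}\quad\text{for all }i. \tag{7}$$
From now on assume both $\mathcal E$ and (7).

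For $j\ne i$, the mean value theorem gives
$$|R(j,j)-R^{(i)}(j,j)|\le C|E(i,j)|/\theta_j\le C|F(i,j)|.$$
The difference at $j=i$ is at most $\kappa$. Therefore $\|R-R^{(i)}\|_F\le C$, and
$$\|(R-R^{(i)})X^{(i)}\|\le C\mu_i. \tag{8}$$
The matrix $F-F^{(i)}$ is supported on row and column $i$, so
$$\|(F-F^{(i)})Z^{(i)}\|\le\|F(i,:)Z^{(i)}\|+\|F\|\,\|Z^{(i)}(i,:)\|\le C\mu_i\sqrt{\log n}.$$
By (6), $\|X-X^{(i)}\|\le C\mu_i\sqrt{\log n}/s\le\mu_i/2$ for large $C_0$. It follows that $\mu_i\le2\mu$. Together with (8), this also gives $\|RX-Z^{(i)}\|\le C\mu$.

*Step 3: the row-wise bound.* For every $i$,
$$\|F(i,:)RX\|\le\|F(i,:)Z^{(i)}\|+\|F\|\,\|RX-Z^{(i)}\|\le C\mu\sqrt{\log n}.$$
By (5), $\|X-U\|_{2\to\infty}\le C\mu\sqrt{\log n}/s\le\mu/2$. Since $\|U\|_{2\to\infty}\le n^{-1/2}$, we obtain $\mu\le2n^{-1/2}$. The matrix $Y=\sqrt nX$ has the required properties. ∎

### B.2 Proof of Theorem 4.3

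We use Theorem 3 of Gillis and Vavasis (2014) in the following form. Let the rows of $\Pi$ be probability vectors that include all the standard basis vectors. Let $G\in\mathbb R^{K\times K}$ be invertible with condition number $\kappa_G$. If $\|Z\|_{2\to\infty}\le c\,\sigma_K(G)/(\sqrt K\kappa_G^2)$, then SP applied to $\Pi G+Z$ selects rows that, after reordering, are within $C\kappa_G^2\|Z\|_{2\to\infty}$ of the rows of $G$.

Let $\eta=C\sqrt{\log n}/s$ be the bound in Lemma 4.2. It is as small as we wish when $C_0$ is large. By (I2), the singular values of $Y/\sqrt n$ then lie in $[\sqrt{c_0}/2,2]$. Hence $\sqrt n\hat O=YG$ for a matrix $G$ with $\|G\|,\|G^{-1}\|\le C$.

SP is invariant under scaling, so the quoted theorem gives $\|Y(\hat{\mathcal I},:)-\mathcal P'\|\le C\eta$ for some permutation matrix $\mathcal P$. Every row of
$$\hat O\,\hat O(\hat{\mathcal I},:)^{-1}=Y\,Y(\hat{\mathcal I},:)^{-1}$$
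is thus within $C\eta$ of the corresponding row of $\Pi\mathcal P$. Taking positive parts does not increase this distance. The resulting row sums are $1+O(\eta)$, so normalization changes each row by $O(\eta)$. ∎

### B.3 Proof of Lemma 4.5

Let $\Pi^0$ have $\lceil c_0n\rceil$ pure nodes in each community. Give the remaining nodes, of which there are at least $n/3$, the membership $u=\mathbf 1/K$. Let $v$ attain $s_0$, and put
$$h=\min\Big\{\frac1K,\ \frac1{s_0}\sqrt{\frac{\log n}{8K}}\Big\}.$$
For each mixed node $i$, obtain $\Pi^i$ by changing its membership to $u+hv$. These matrices satisfy (I2), and any two are at distance $h$ in the pseudometric $\mathcal L$.

For any probability vector $\pi$, write $\theta=\sum_k\pi_kd_k$. Then $u'P\pi\ge\theta/(Kn)$. By Cauchy–Schwarz,
$$(v'P\pi)^2\le\theta\sum_k\pi_k\frac{(Pv)_k^2}{d_k}\le\frac{\theta s_0^2}{n^2}.$$
The Kullback–Leibler divergence of $\mathrm{Bernoulli}(p_1)$ from $\mathrm{Bernoulli}(p_0)$ is at most $2(p_1-p_0)^2/p_0$ when $p_0\le1/2$. Summing over the edges at $i$, the divergence of the law under $\Pi^i$ from the law under $\Pi^0$ is at most $2Kh^2s_0^2\le\frac14\log n$.

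By Fano's inequality, under some $\Pi^i$ the error is at least $h/2$ with probability at least
$$1-\frac{\frac14\log n+\log2}{\log(n/3)}\ge\frac12.\qquad∎$$

## C Proof of the results for the other exponents

In both examples, let $\mathcal G_g$ be the set of nodes in communities $2g-1$ and $2g$, for $g=1,2,3$. A subscript $g$ on a matrix denotes its principal submatrix on $\mathcal G_g$. Put
$$W=D_\tau^{-\alpha},\qquad\nu_g=\frac{a_g^{\beta/2}}{(a_g+\tau)^{2\alpha}}.$$
On the event of Lemma 4.1, $W(i,i)\asymp(a_g+\tau)^{-\alpha}$ for $i\in\mathcal G_g$, uniformly in $\tau\ge0$. None of the high probability events below depends on $\tau$ or $B$.

We use one elementary fact. If $Z$ has at most $n$ rows, then $\|Z\|_F^2\le(k-1)\|Z\|^2+n\sigma_k(Z)^2$. Hence, for each fixed $k$ and large $n$,
$$\|Z\|\le Ct\ \text{ and }\ \|Z\|_F^2\ge cnt^2\quad\Longrightarrow\quad\sigma_k(Z)\ge t\sqrt{c/2}. \tag{9}$$

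**Lemma C.1.** In either example, suppose $1\le\gamma=o(\sqrt{a_1})$. With high probability, the following hold for $g=1,2,3$ and all $\tau\ge0$.

(a) $\sigma_2(W_gA_g^\beta W_g)\le C\gamma^\beta\nu_g$ and $\sigma_K(W_gA_g^\beta W_g)\ge c\nu_g$.

(b) Consider Example 1, or Example 2 with $q=0$. Suppose that at most one column of $\hat V$ is supported on $\mathcal G_g$, as is the case whenever $\sigma_K(H)>C\gamma^\beta\nu_g$. Then, for every $B$ and every relabeling of the columns, there is a community whose pure nodes all receive weight at most $1/2$ on that community.

*Proof.* The matrix $\Omega_g$ has rank two, with singular values of orders $a_g$ and $\gamma\sqrt{a_g}$. Lemma 4.1 gives $\|E_g\|\le C\sqrt{a_g}$. Thus
$$\sigma_1(A_g)\ge ca_g,\qquad\sigma_2(A_g)\le C\gamma\sqrt{a_g}.$$
With high probability $\mathcal G_g$ contains at least $cna_g$ edges. Each contributes at least $1/4$ to $\|E_g\|_F^2$, because all edge probabilities are at most $1/2$. By (9),
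$$\sigma_K(A_g)\ge\sigma_{K+2}(E_g)\ge c\sqrt{a_g}.$$
Since $\sigma_k(W_gA_g^\beta W_g)\asymp(a_g+\tau)^{-2\alpha}\sigma_k(A_g)^\beta$ for every $k$, part (a) follows.

In (b), $H$ is block diagonal and $H_g=W_gA_g^\beta W_g$. The bounds above and $\gamma=o(\sqrt{a_g})$ give $\sigma_1(H_g)>\sigma_2(H_g)$. By the Perron–Frobenius theorem, the leading eigenvector $\phi$ of $H_g$ can be taken nonnegative. If exactly one column of $\hat V$ is supported on $\mathcal G_g$, it must be $\pm\phi$.

Consequently $\hat V(i,:)B=\phi(i)y'$ for all $i\in\mathcal G_g$, where $y$ is a single vector, possibly zero. Every node of $\mathcal G_g$ receives either $\psi(y')$ or $\mathbf 1'/K$. The vector $\psi(y')$ gives weight at most $1/2$ to one of the two communities in $\mathcal G_g$, and $\mathbf 1'/K$ does so for both. ∎

The conclusion of (b) implies $\mathcal L(\hat\Pi,\Pi)\ge1/2$. It also implies an $\ell_1$ error of at least one at every pure node of that community.

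### C.1 Proof of Theorem 4.6

The eigenvalues of $J(a)$ are $2a$ and $2\gamma\sqrt a$, and the second has eigenvector $(1,-1)'$. This gives $s\asymp s_0\asymp\gamma$. We divide the rest of the proof into four cases.

**Case 1: $\tau\ge a_2$.** Here $a_1+\tau\asymp a_2+\tau$, so $\nu_2/\nu_1\asymp n^{\beta/8}\gg\gamma^\beta$. Since $\sigma_K(H)\ge\sigma_K(H_2)\ge c\nu_2$, Lemma C.1(b) applies to $\mathcal G_1$.

**Case 2: $\tau\le a_2$ and $\alpha\ne\beta/4$.** Now $\nu_3/\nu_2\asymp n^{(\beta-4\alpha)/8}$. By the choice of $\epsilon$, the larger of $\nu_2,\nu_3$ exceeds $\gamma^\beta$ times the smaller by a diverging factor. Lemma C.1(b) applies to the block with the smaller value.

The last two cases use the remaining block $\mathcal G_4=L\cup M\cup N$. Here $L$ contains the pure nodes of communities 7 and 8, $M$ contains the mixed nodes, and $N$ contains the pure nodes of community 9. For the rest of this proof, $A,E,F,\Omega,D_\tau,W$ are restricted to $\mathcal G_4$, and $\Pi,P$ to its nodes and its three communities.

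Edge probabilities are of order $a_2/n$ between $L$ and $L\cup M$, zero between $L$ and $N$, and of order $a_3/n$ within $M\cup N$. Lemma 4.1 gives
$$\|E\|\le C\sqrt{a_3},\qquad\|E(L,:)\|\le C\sqrt{a_2}. \tag{10}$$

**Case 3: $\tau\le a_2$, $\alpha=\beta/4$ and $\beta\ge3$.** We show that walks from $L$ into the dense part create many large noise eigenvalues.

Put $m_k=\|E^k(L,:)\|_F^2$. By (10), $m_1\le Cna_2$. Since $E(L,N)=0$,
$$E^2(L,N)=E(L,M)E(M,N).$$
With high probability, $\|E(M,N)\|\le C\sqrt{a_3}$ and, by counting edges, $\|E(M,N)\|_F^2\ge cna_3$. Condition on such a value of $E(M,N)$. The variables $\zeta_i=\|E(i,M)E(M,N)\|^2$, $i\in L$, are then independent, and
$$\mathbb E\zeta_i\ge\frac{ca_2}n\|E(M,N)\|_F^2\ge ca_2a_3,\qquad\mathbb E\zeta_i^2\le Ca_3^2\,\mathbb E\|E(i,M)\|^4\le Ca_2^2a_3^2.$$
By Chebyshev's inequality, $m_2\ge cna_2a_3$ with high probability.

By the spectral theorem, $m_k$ is the $2k$-th moment of a positive measure, so it is log-convex in $k$. Therefore
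$$m_\beta\ge\frac{m_2^{\beta-1}}{m_1^{\beta-2}}\ge cnt^2,\qquad\text{where } t=a_2^{1/2}a_3^{(\beta-1)/2}.$$
By (10), $\|E^\beta(L,:)\|\le Ct$. The difference $A^\beta-E^\beta=\sum_{j=0}^{\beta-1}A^j\Omega E^{\beta-1-j}$ has rank at most $3\beta$. Hence (9) gives
$$\sigma_K(A^\beta(L,:))\ge\sigma_{K+3\beta}(E^\beta(L,:))\ge ct.$$
The weights $W(i,i)$ are at least $ca_2^{-\beta/4}$ on $L$ and at least $ca_3^{-\beta/4}$ on all of $\mathcal G_4$. Thus
$$\sigma_K(H)\ge c(a_2a_3)^{-\beta/4}t=cn^{(\beta-2)/16}\gg\gamma^\beta,$$
because $\epsilon<1/48$ and $\beta\ge3$. Since $\nu_2\asymp1$, Lemma C.1(b) applies to $\mathcal G_2$.

**Case 4: $\tau\le a_2$ and $(\alpha,\beta)=(1/2,2)$.** We show that no combination of the eigenvectors separates the two kinds of mixed nodes.

Let $M_+$ and $M_-$ be the mixed nodes involving communities 7 and 8, respectively. Let $z\in\mathbb R^M$ equal $\pm1$ on $M_\pm$. Put $\Xi=(E\Pi)(M,:)$, which has three columns. We first verify that, with high probability,
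$$\max_{i,k}|\Xi(i,k)|\le C\sqrt{a_3\log n},\qquad\Big\|\sum_{i\in M_\pm}\Xi(i,:)\Big\|\le n^{3/4}\sqrt{a_3},\qquad\Xi'\Xi\succeq cna_3I_3. \tag{11}$$
The first bound is Bernstein's inequality. The second follows from Markov's inequality, since each sum has second moment $O(na_3)$.

For the third, the three membership vectors present in $M\cup N$ are linearly independent. Hence, for $i\in M$,
$$\mathbb E\,\Xi(i,:)'\Xi(i,:)\succeq\sum_{j\in(M\cup N)\setminus\{i\}}\mathrm{Var}(A(i,j))\,\Pi(j,:)'\Pi(j,:)\succeq ca_3I_3.$$
Each product $\Xi(i,k)\Xi(i,l)$ has variance $O(a_3^2)$. Two distinct rows $i,j$ of $\Xi$ are independent given $A(i,j)$, and changing $A(i,j)$ changes the conditional mean of such a product by $O(1)$. The covariance between products from distinct rows is therefore $O(a_3/n)$. Each entry of $\Xi'\Xi$ thus has variance $O(na_3^2)$, and Chebyshev's inequality completes the proof of (11).

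Suppose now that $\mathcal L(\hat\Pi,\Pi)<1/4$ for some $B$. Permute the columns of $B$ so that the best relabeling is the identity. By Lemma C.1(b), each of $\mathcal G_1,\mathcal G_2,\mathcal G_3$ supports at least two columns of $\hat V$. So $\mathcal G_4$ supports at most three.

On $\mathcal G_4$, $H$ equals $(AD_\tau^{-1/2})'(AD_\tau^{-1/2})$, and $D_\tau(i,i)\asymp\theta_i$. The pure nodes give $\sigma_K(U),\sigma_K(Q)\ge\sqrt{c_0}$. By (4), $AD_\tau^{-1/2}$ is therefore the sum of a matrix of norm at most $C$ and a rank-three matrix with column space $\mathrm{col}(\Pi)$ and third singular value at least $c\gamma$.

Its three leading singular values are thus separated from the rest. Write $\hat U_4,\hat\Sigma_4,\hat V_4$ for the corresponding singular factors, so that
$$\hat V_4=D_\tau^{-1/2}A\hat U_4\hat\Sigma_4^{-1},\qquad\hat U_4=AD_\tau^{-1/2}\hat V_4\hat\Sigma_4^{-1}.$$
The columns of $\hat V$ supported on $\mathcal G_4$ lie in $\mathrm{col}(\hat V_4)$. The second identity shows that the component of $\hat U_4$ orthogonal to $\mathrm{col}(\Pi)$ has norm at most $C/\gamma$. The restriction of $\hat VB(e_7-e_8)$ to $\mathcal G_4$ can therefore be written as $D_\tau^{-1/2}Ay$, where
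$$y=\Pi u+r,\qquad\Pi'r=0,\qquad\|r\|\le C\sqrt n\,\|u\|/\gamma.$$

On $M_+$ we have $\hat\Pi(i,7)>1/4>\hat\Pi(i,8)$, and on $M_-$ the reverse holds. By the definition of $\psi$, the vector
$$x=(Ay)(M)=(\Omega\Pi u)(M)+\Xi u+(Er)(M)$$
has the same strict signs as $z$. In particular $u\ne0$, and we rescale so that $\|u\|=1$. By (10), $\|Er\|\le C\sqrt{na_3}/\gamma$.

We bound $\|x\|_1$ in two ways. First,
$$|z'(\Omega\Pi u)(M)|=\frac m2\big|(e_7-e_8)'P\Pi'\Pi u\big|\le Cn\gamma\sqrt{a_2}.$$
With (11) and $\log n\le\gamma\le n^\epsilon$, this gives
$$\|x\|_1=z'x\le Cn\sqrt{a_3}\Big(\gamma n^{-1/8}+n^{-1/4}+\frac1\gamma\Big)\le\frac{Cn\sqrt{a_3}}{\log n}. \tag{12}$$

Second, obtain $\xi$ from $\Xi u$ by subtracting its mean on each of $M_+$ and $M_-$. By (11), $\|\xi\|^2\ge cna_3$ and $\|\xi\|_\infty\le C\sqrt{a_3\log n}$. The vector $(\Omega\Pi u)(M)$ is constant on each of $M_\pm$, so it is orthogonal to $\xi$. Hence
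$$\xi'x\ge\|\xi\|^2-\|\xi\|\,\|Er\|\ge cna_3,\qquad\|x\|_1\ge\frac{\xi'x}{\|\xi\|_\infty}\ge\frac{cn\sqrt{a_3}}{\sqrt{\log n}}.$$
This contradicts (12) for large $n$.

The four cases cover every $\tau\ge0$ and every $(\alpha,\beta)\ne(1/4,1)$. ∎

### C.2 Proof of Theorem 4.8

Let $\nu(x)=\sqrt x/(x+\tau)^{2\alpha}$. On the event of Lemma 4.1, the diagonal matrix $Z=W\Theta^{1/4}$ satisfies $Z(i,i)^2\asymp\nu(\theta_i)$.

*Part (i).* Let $\nu_+$ and $\nu_-$ be the maximum and minimum of $\nu$ on $[d_{\min},d_{\max}]$. Lemmas 3.2 and 4.1 give
$$\sigma_K(W\Omega W)\ge cs\nu_-,\qquad\|WEW\|\le C\nu_+.$$
The column space of $W\Omega W$ is $\mathrm{col}(V_*)$. The Davis–Kahan theorem, together with $\mathrm{err}(\tau)\le1$, yields $\mathrm{err}(\tau)\le C\nu_+/(s\nu_-)$.

For $\alpha\le1/4$ and $\tau=0$, we have $\nu_+/\nu_-=\Lambda^{1/2-2\alpha}$. For $\alpha>1/4$, $\nu(x)$ is comparable to $\sqrt x/\max(x,\tau)^{2\alpha}$, which increases up to $\tau$ and decreases afterwards. At the stated $\tau$,
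$$\frac{\nu_+}{\nu_-}\le C\max\Big\{\Big(\frac\tau{d_{\min}}\Big)^{1/2},\Big(\frac{d_{\max}}\tau\Big)^{2\alpha-1/2}\Big\}=C\Lambda^{1/2-1/(8\alpha)}.$$

*Part (ii).* We have $d_{2g-1}=d_{2g}\in[a_g,3a_g]$, so $\Lambda\asymp a_3/a_1$. Each contrast $e_{2g-1}-e_{2g}$ is an eigenvector of both $P$ and $\Delta$, and it gives a singular value of $S$ of order $\gamma$.

On the orthogonal complement of these contrasts, $nP$ acts as $2(q\mathbf 1\mathbf 1'+\Delta_0)$, where $\Delta_0=\mathrm{diag}(a_1,a_2,a_3)$. The matrix $I+q\mathbf 1\mathbf 1'\Delta_0^{-1}$ has bounded entries and determinant at least one, so its inverse is bounded. The other three singular values of $S$ are therefore at least $c\sqrt{a_1}\ge c\gamma$. This proves $s\asymp s_0\asymp\gamma$.

Next we claim that, for every $\tau\ge0$,
$$\Gamma:=\frac{\max_g\nu_g}{\min_g\nu_g}\ge c\,(a_3/a_1)^{\chi(\alpha)}. \tag{13}$$

- If $\alpha\le1/4$, then $\nu_3/\nu_1\ge(a_3/a_1)^{1/2-2\alpha}$.
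- If $\alpha>1/4$ and $\tau\ge a_2$, then $\nu_2/\nu_1\ge c(a_2/a_1)^{1/2}$.
- If $\alpha>1/4$ and $\tau\le a_2$, then $\nu_2/\nu_3\ge c(a_3/a_2)^{2\alpha-1/2}$.

Our choice of $a_2$ makes each of the last two powers equal to $(a_3/a_1)^{\chi(\alpha)}$. This proves (13), and so $\Gamma/\gamma\to\infty$ uniformly in $\tau$.

Let $\nu_g$ be the smallest and $\nu_h$ the largest of $\nu_1,\nu_2,\nu_3$. Since $W_hA_hW_h$ is a submatrix of $H$, Lemma C.1(a) gives $\sigma_K(H)\ge c\nu_h$. If $q=0$, Lemma C.1(b) now gives mixed-Hamming error at least $1/6$.

For general $q$, let $z$ be the unit vector proportional to $\Pi(e_{2g-1}-e_{2g})$. Then $\Omega z=\frac13\gamma\sqrt{a_g}\,z$. By Lemma 4.1,
$$\|WEz\|\le\|Z\|\,\|\Theta^{-1/4}E\Theta^{-1/4}\|\,\|\Theta^{1/4}z\|\le C\sqrt{\nu_h}\,a_g^{1/4}.$$
Put $u=W^{-1}z/\|W^{-1}z\|$. Since $HW^{-1}z=WAz$ and $\|W^{-1}z\|\asymp(a_g+\tau)^\alpha$,
$$\|\hat V'u\|\le\frac{\|Hu\|}{\sigma_K(H)}\le C\,\frac{\gamma\nu_g+\sqrt{\nu_g\nu_h}}{\nu_h}=C\Big(\frac\gamma\Gamma+\frac1{\sqrt\Gamma}\Big)\to0.$$

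All nodes in $\mathcal G_g$ have the same expected degree, and $a_1/\log n\to\infty$. With high probability their degrees therefore agree up to a factor $1+o(1)$. It follows that $u_*=Wz/\|Wz\|$ satisfies $\|u_*-u\|\to0$, uniformly in $\tau$. Since $u_*\in\mathrm{col}(V_*)$,
$$\mathrm{err}(\tau)\ge\|(I-\hat V\hat V')u_*\|\to1$$
uniformly in $\tau$. ∎

### C.3 Proofs of Corollaries 4.7 and 4.9

Corollary 4.7 follows from Theorem 4.3 for the pair $(1/4,1)$ and from Theorem 4.6 for every other pair.

In Corollary 4.9(i), both $\sqrt{a_1}$ and $\Lambda^{1/4}$ have order $n^{1/6}$. Theorems 4.8(ii) and 4.3 therefore give part (i) and the first claim of part (ii). For the second claim, (3) gives $d_{\min}\ge s^2/K\gg\log n$ and $\Lambda\le Kn/s^2$. By Theorem 4.8(i), with high probability,
$$\mathrm{err}\big(\sqrt{d_{\min}d_{\max}}\big)\le Cn^{1/4}s^{-3/2}\to0.\qquad∎$$
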